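# Random Access Codes: Worst-Case Bounds, Asymptotic Optimality, and Linear–Nonlinear Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $(L,k)$ random access code (RAC) of worst-case bias $\alpha$ compresses $L$ bits into $k$ bits so that each bit of each input is recovered with probability at least $(1+\alpha)/2$. Kondo *et al.* proved that the simplex code is optimal for $L=2^k-1$, and observed that no linear code is optimal for $(L,k)=(11,4)$. We study how much can be gained by leaving linear codes. First, for $L=2^k-r$ with $r$ fixed and even, we show that the optimal bias is $(1+o(1))\,2^r/\big(L\binom{r}{r/2}\big)$ as $k\to\infty$. The upper bound allows randomized decoders, and explicit binary codes attain it asymptotically. Second, we give an exact formula for the best linear code when $k\ge3r$. If neither $r$ nor $r-1$ is a power of two, then no linear code is optimal for large $k$. The supremum over fixed $r$ of the asymptotic ratio of the two biases is exactly $\sqrt\pi$. Third, for all $k\le L<2^k$, both the optimal bias and the best linear bias are $\Theta\big(\sqrt{\ln(2^k/L)/L}\big)$, and their ratio tends to one whenever $2^k/L\to\infty$.

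## I. Introduction

In a random access code, a sender compresses a string before knowing which bit the receiver will ask for. We consider classical codes without shared randomness under the worst-case criterion. Let $\alpha^*(L,k)$ be the largest bias of an $(L,k)$-RAC. Let $\alpha_{\rm lin}(L,k)$ be the largest bias when the decoded strings form a binary linear code.

We first review what is known. Positive bias is possible exactly when $L<2^k$ [3]. Ambainis *et al.* [2] proved
$$1-\mathcal H_2\Big(\frac{1+\alpha^*}{2}\Big)\le\frac kL, \tag{1}$$
where $\mathcal H_2$ is the binary entropy, and showed that (1) is asymptotically tight at fixed rate. Liabøtrø [4] constructed codes of bias $((2^k-1)L)^{-1/2}$ for all $L<2^k$.

Kondo *et al.* [1] recast the problem as one of fitting a cube inside a polytope with $2^k$ vertices. They deduced that $\alpha^*(2^k-1,k)=1/L$, with the simplex code as an optimizer. All of their optimal infinite families are linear. However, they also found that $\alpha_{\rm lin}(11,4)=1/5$ while $\alpha^*(11,4)\ge1/4$ [1, Remark 26]. Kondo and Maeda [5] later obtained efficient RACs from linear codes, with guarantees that fall short of (1).

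Liu [6] proved that $\alpha^*\sim\sqrt{2(\lambda-1)\ln L/L}$ when $k/\log_2L\to\lambda\in(1,\infty)$, using unstructured random codebooks. When $2^k/L$ exceeds a large constant, the order of $\alpha^*$ already follows from results on random sign polytopes [7] and discrepancy [8]. Those codebooks are also nonlinear. For $L=2^k-r$, estimates on the asymmetry of polytopes [9] give $\alpha^*=O(r/L)$. The Euclidean analogue of the polytope problem is studied in [10].

Two questions are therefore left open by [1]:

1. What replaces the simplex-code value $1/L$ when $L=2^k-r$ and $r>1$?
2. Is the example $(11,4)$ isolated, and how large can $\alpha^*/\alpha_{\rm lin}$ be?

Our contributions are as follows, and are collected in Table I.

1. For every fixed even $r$, we determine $\lim_{k\to\infty}L\,\alpha^*(2^k-r,k)$ (Corollary 7). It is the reciprocal of the optimal *average* bias of an $(r,1)$-RAC, which links two of the families solved in [1]. We do not assume the deterministic-decoder conjecture of [1].
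2. For $k\ge3r$, we express $\alpha_{\rm lin}(2^k-r,k)$ exactly through a constant that depends only on $\lfloor\log_2r\rfloor$ (Theorem 8). This yields infinitely many infinite families with no optimal linear code. Over fixed $r$, the asymptotic gain from nonlinearity has supremum $\sqrt\pi$ (Corollary 14).
3. For all $k\le L<2^k$, we determine $\alpha^*$ and $\alpha_{\rm lin}$ up to absolute constants, and show that their ratio is bounded (Theorem 13).
4. If $k\le L$ and $2^k/L\to\infty$, however slowly, the ratio tends to one (Theorem 15). This extends the asymptotic formula of [6] to a wider range and attains it with linear codes.

**TABLE I.** Worst-case biases obtained in this paper. Asymptotic entries refer to $k\to\infty$. The constant $\omega_d$ is defined in (7).

| Parameters | Quantity | Value | Ref. |
|---|---|---|---|
| $L=2^k-r$, $r$ even and fixed | $\alpha^*$ | $\sim 2^r/\big(L\binom r{r/2}\big)$ | Cor. 7 |
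| $L=2^k-r$, $r\to\infty$, $r=o(k/\log k)$ | $\alpha^*$ | $\sim\sqrt{\pi r/2}\,/L$ | Cor. 7 |
| $L=2^k-r$, $k\ge3r$ | $\alpha_{\rm lin}$ | $1/(2^k\omega_{\lfloor\log_2r\rfloor}-1)$ | Thm. 8 |
| $k\le L<2^k$ | both | $\Theta\big(\sqrt{\ln(2^k/L)/L}\big)$ | Thm. 13 |
| $2^k/L\to\infty$, $k=o(L)$ | both | $\sim\sqrt{2\ln(2^k/L)/L}$ | Thm. 15 |

## II. Definitions

Throughout, $N=2^k$, $r=N-L\ge1$, and $[n]=\{1,\dots,n\}$. Bits are written as signs, and products of vectors are entrywise. Inside an expectation, $\sigma$ denotes independent uniform signs.

### A. Codebooks and worst-case bias

**Definition 1.** The *codebook* of a decoder is the matrix $S\in[-1,1]^{N\times L}$ whose $(j,i)$ entry is the expected output for query $i$ on message $j$. Its rows are $s_1,\dots,s_N$, and
$$h_S(u):=\max_j\langle s_j,u\rangle .$$
The codebook is *linear* if its set of rows is a binary linear code of dimension at most $k$, written in sign form.

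We use the following characterization.

**Lemma 2** ([1, Theorem 14 and Lemma 15]). *For $a>0$, the following are equivalent:*

1. *Some encoder achieves worst-case success probability at least $(1+a)/2$ with $S$.*
2. *$[-a,a]^L\subset\operatorname{conv}\{s_1,\dots,s_N\}$.*
3. *$h_S(u)\ge a\|u\|_1$ for all $u\in\mathbb R^L$.*

Let $\alpha(S)$ be the largest such $a$, or $0$ if there is none. Then
$$\frac1{\alpha(S)}=\sup\{\|u\|_1:\ Su\le\mathbf 1\}. \tag{2}$$
The quantities $\alpha^*$ and $\alpha_{\rm lin}$ are the maxima of $\alpha(S)$ over all codebooks and over linear codebooks. Deleting coordinates preserves linearity and does not decrease the bias.

### B. Two constants

**Definition 3.** Let
$$\psi(r):=\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^rt\,dt,\qquad 
\phi(r):=\frac1r\,\mathbb E|\sigma_1+\dots+\sigma_r|=2^{1-r}\binom{r-1}{\lfloor r/2\rfloor}.$$

The number $\phi(r)$ is the optimal average bias of an $(r,1)$-RAC [1, Corollaries 9 and 10]. Wallis' formulas give $\phi(r)=\psi(2\lfloor r/2\rfloor)$ and $\psi(r)\psi(r+1)=2/(\pi(r+1))$. Since $\psi$ is strictly decreasing,
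$$\sqrt{\pi r/2}<1/\psi(r)<\sqrt{\pi(r+1)/2}. \tag{3}$$

## III. Optimal Random Access Codes

We first treat $L=2^k-r$ for small $r$, with arbitrary and then with linear codebooks. We next turn to general parameters, and finally compare the two optima.

### A. Asymptotically Optimal $(2^k-r,k)$-RAC

#### 1) Upper bound

We need an inequality of the type studied by Tukey [12] and Mattner [13]. Our version allows different distributions and an arbitrary shift. The proof uses Haagerup's method [14].

**Lemma 4.** *Let $r\ge2$, let $X_1,\dots,X_r$ be independent integrable real random variables, and let $x\in\mathbb R$. Then*
$$\mathbb E\Big|x+\sum_aX_a\Big|\ge\psi(r)\sum_a\mathbb E|X_a-\mathbb EX_a| .$$

*Proof.* Absorb the means into $x$. Replace each $X_a$ by its conditional expectation given $\mathbf 1_{X_a>0}$. This preserves the right side and, by Jensen's inequality, does not increase the left side.

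Now $X_a$ takes two values at distance $2c_a\ge0$, with probabilities $q_a$ and $1-q_a$. With $v_a=4q_a(1-q_a)\in[0,1]$, we have
$$\mathbb E|X_a|=c_av_a,\qquad|\mathbb Ee^{itX_a}|^2=1-v_a+v_a\cos^2(c_at).$$
Put $Y=x+\sum_aX_a$. The arithmetic–geometric mean inequality and the convexity of $y\mapsto y^{r/2}$ give
$$\mathbb E\cos(tY)\le\frac1r\sum_a|\mathbb Ee^{itX_a}|^r\le1-\frac1r\sum_av_a\big(1-|\cos(c_at)|^r\big).$$
Since $|y|=\frac1\pi\int_{\mathbb R}(1-\cos ty)\,t^{-2}dt$, it follows that
$$\mathbb E|Y|\ge\frac1r\sum_ac_av_a\cdot\frac1\pi\int_{\mathbb R}\frac{1-|\cos t|^r}{t^2}\,dt .$$
By $\sum_{n\in\mathbb Z}(t+n\pi)^{-2}=\sin^{-2}t$, the last integral equals $\int_{-\pi/2}^{\pi/2}(1-\cos^rt)\sin^{-2}t\,dt$. Integration by parts evaluates it as $\pi r\psi(r)$. ∎

**Theorem 5.** *Let $L=2^k-r$ with $r\ge2$. Let $\varepsilon>0$ satisfy $m:=(1+4r/\varepsilon)^r<L$. Then*
$$\alpha^*(L,k)\le\frac{1+\varepsilon}{\psi(r)\,(L-m)} .$$

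*Proof.* Let $\alpha=\alpha(S)>0$. The origin is interior to the convex hull of the rows. Hence the columns $S_1,\dots,S_L$ are independent, and $W=\ker S^{\mathsf T}$ has dimension $r$ and contains a strictly positive vector.

*Step 1: a change of density.* Lewis' theorem [15], applied to $W\subset\ell_1^N$, provides a probability vector $p$ and functions $g_1,\dots,g_r$ on $[N]$ with these properties:

- the vectors $pg_1,\dots,pg_r$ span $W$;
- the $g_l$ are orthonormal in $L^2(p)$;
- $\mathbf g(j):=(g_1(j),\dots,g_r(j))$ has Euclidean norm $\sqrt r$ whenever $p_j>0$.

Every $p_j$ is positive because $W$ contains a positive vector. In $L^2(p)$, the $g_l$ span the orthogonal complement of $E=\operatorname{span}\{S_i\}$. Let $t_1,\dots,t_L\in E$ be the dual basis, so that $\langle t_i,S_{i'}\rangle_p=\delta_{ii'}$. For a measure $\mu$ on $[N]$, write $\mu(f)=\sum_j\mu_jf(j)$.

*Step 2: the encoder.* Fix $b\in\{\pm1\}^L$. By Lemma 2, some probability vector $\lambda$ satisfies $\sum_j\lambda_js_j=\alpha b$. Its density $f=\lambda/p$ has the expansion
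$$f=\alpha\sum_ib_it_i+\langle z,\mathbf g\rangle,\qquad z=\lambda(\mathbf g),\quad\|z\|_2\le\sqrt r .$$
For every nonnegative measure $\mu$ we have $0\le\mu(f)=1+(\mu-p)(f)$. Choosing $b_i$ opposite in sign to $(\mu-p)(t_i)$ gives
$$\alpha\sum_i|(\mu-p)(t_i)|\le1+\sqrt r\,\|(\mu-p)(\mathbf g)\|_2 . \tag{4}$$

*Step 3: a random measure with at most $r$ atoms.* By the volumetric covering bound, $[N]$ can be partitioned into at most $m$ cells, on each of which the values of $\mathbf g$ have diameter at most $\varepsilon/\sqrt r$. Let $\bar{\mathbf g}(A)$ be the $p$-average of $\mathbf g$ on a cell $A$. Consider the polyhedron
$$\Big\{\nu\ge0:\ \sum_A\nu_A\,\bar{\mathbf g}(A)=p(\mathbf g)\Big\}.$$
It contains $(p(A))_A$, and it is bounded because some combination of the $g_l$ is strictly positive. Each vertex has at most $r$ nonzero entries. Hence there is a random vertex $\nu$ with $\mathbb E\nu_A=p(A)$ for all $A$.

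Independently of $\nu$ and of each other, draw $J_A$ from $p$ conditioned on $A$. Set $\mu=\sum_A\nu_A\delta_{J_A}$. Then
$$\|(\mu-p)(\mathbf g)\|_2\le\frac{\varepsilon}{\sqrt r}\sum_A\nu_A ,$$
so the right side of (4) has expectation at most $1+\varepsilon$.

*Step 4: a trace identity.* Let $Q$ be the orthogonal projection of $L^2(p)$ onto the functions that are constant on cells. Apply Lemma 4 conditionally on $\nu$, adding zero variables if necessary, and then average over $\nu$. Since $|S_i|\le1$,
$$\mathbb E|(\mu-p)(t_i)|\ge\psi(r)\,\|t_i-Qt_i\|_{L^1(p)}\ge\psi(r)\,\langle t_i-Qt_i,S_i\rangle_p .$$
The orthogonal projection onto $E$ is $\Pi=\sum_it_i\langle\,\cdot\,,S_i\rangle_p$. Therefore
$$\sum_i\langle t_i-Qt_i,S_i\rangle_p=L-\operatorname{tr}(Q\Pi)\ge L-m .$$
Taking expectations in (4) gives $\alpha\,\psi(r)(L-m)\le1+\varepsilon$. ∎

#### 2) Construction

We use the standard vectorial bent functions [16]. Let $\ell'=\lfloor\ell/2\rfloor\ge R$. Read the first $2\ell'$ bits of $y\in\mathbb F_2^\ell$ as two elements $y',y''$ of $\mathbb F_{2^{\ell'}}$. Let $B(y)\in\mathbb F_2^R$ consist of the first $R$ coordinates of $y'y''$. For $\eta\ne0$, the function $\eta\cdot B$ is a nondegenerate bilinear form in $(y',y'')$. Hence
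$$\big|\mathbb E_y(-1)^{x\cdot y+\eta\cdot B(y)}\big|\le2^{-\ell'}\quad\text{for all }x\in\mathbb F_2^\ell, \tag{5}$$
with equality when $\ell$ is even. We use $B$ to twist a product of two Hadamard matrices, in the manner of [17].

**Theorem 6.** *Let $R\ge2r$ be a power of two, let $\ell=k-\log_2R$, and suppose $\ell'=\lfloor\ell/2\rfloor\ge R$. There is an explicit codebook $S\in\{\pm1\}^{N\times(N-r)}$ with*
$$\frac1{\alpha(S)}\le N\Big[\Big(1+\frac{2r}R\Big)\phi(r)+2^{r-\ell'}\Big]+R^2R!\,.$$

*Proof.* Partition $[R]$ into nonempty groups $I_1,\dots,I_r$ whose sizes are even and at most $R/r+2$. Call a vector in $\mathbb R^R$ *balanced* if it sums to zero on every group. Balanced sign vectors span all balanced vectors, because exchanging two opposite signs inside a group changes a vector by $2(e_a-e_{a'})$. Let the columns of $T\in\{\pm1\}^{R\times(R-r)}$ be a basis of the balanced vectors. Let $H$ be a Hadamard matrix of order $R$.

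Index the messages by $(a,x)\in[R]\times\mathbb F_2^\ell$. The codebook has $R-r$ *auxiliary* columns $S_{(a,x),i}=T_{ai}$ and $N-R$ *main* columns
$$S_{(a,x),(c,y)}=H_{ac}\,(-1)^{x\cdot y+B_a(y)},\qquad c\in[R],\ y\in\mathbb F_2^\ell\setminus\{0\}.$$
The main columns are orthogonal to each other and to every function of $a$ alone.

Let $Su\le\mathbf 1$, and put $\mu=(\mathbf 1-Su)/N\ge0$. Every column sums to zero on each set $I_g\times\mathbb F_2^\ell$. Hence $\mu$ gives this set mass $\theta_g=|I_g|/R$.

Let $u'$ be the auxiliary part of $u$. Averaging $Su$ over $x$ shows that the entries of $Tu'$ lie in $[1-R,1]$. Cramer's rule for a nonsingular square submatrix of $T$ of order $R-r$ gives $\|u'\|_1\le R^2R!$.

For the main part, orthogonality gives $u_{(c,y)}=-\sum_j\mu_jS_{j,(c,y)}$. The sum of the absolute values of these expressions is convex in $\mu$. It therefore suffices to bound it when $\mu=\sum_g\theta_g\delta_{(a_g,x_g)}$ with $a_g\in I_g$.

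Fix $c$, draw $y$ uniformly from all of $\mathbb F_2^\ell$, and set $\zeta_g=H_{a_gc}(-1)^{x_g\cdot y+B_{a_g}(y)}$. The $a_g$ are distinct. By (5), every nonempty product of the $\zeta_g$ has mean at most $2^{-\ell'}$ in absolute value. By Fourier inversion, each sign pattern has probability at most $2^{-r}+2^{-\ell'}$. Thus
$$\mathbb E_y\Big|\sum_g\theta_g\zeta_g\Big|\le\mathbb E\Big|\sum_g\theta_g\sigma_g\Big|+2^{r-\ell'}\le\Big(\frac1r+\frac2R\Big)r\phi(r)+2^{r-\ell'} .$$
The last step uses that $\mathbb E|\sum_g\theta_g\sigma_g|$ is nondecreasing in each $\theta_g\ge0$. Sum over the $N$ pairs $(c,y)$ and apply (2). ∎

**Corollary 7.** *Let $k\to\infty$ and $L=2^k-r$, with $2\le r=o(k/\log k)$. Then*
$$\frac{1-o(1)}{\phi(r)}\le L\,\alpha^*(L,k)\le\frac{1+o(1)}{\psi(r)}, \tag{6}$$
*and deterministic decoders attain the lower bound. For even $r$, both sides are $(1+o(1))\,2^r/\binom r{r/2}$. If $r\to\infty$, both are $(1+o(1))\sqrt{\pi r/2}$.*

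*Proof.* In Theorem 5, take $\varepsilon=1/k$, so that $m=N^{o(1)}$. In Theorem 6, choose $R$ with $R/r\to\infty$ and $R=o(k/\log k)$. Then $R^2R!=N^{o(1)}$ and $2^{r-\ell'}=N^{-1/2+o(1)}$, whereas $\phi(r)\ge1/r$. This proves (6). The last two claims follow from $\phi(r)=\psi(2\lfloor r/2\rfloor)$ and (3). ∎

### B. Optimal Linear $(2^k-r,k)$-RAC

For a function $F:\mathbb F_2^d\to\mathbb F_2^n$, define its mean absolute Walsh coefficient and the maximum of this quantity by
$$\omega(F):=\mathbb E_{\xi,\eta}\big|\mathbb E_z(-1)^{\xi\cdot z+\eta\cdot F(z)}\big|,\qquad\omega_d:=\max_{n,F}\omega(F). \tag{7}$$
Here $\xi,\eta,z$ are uniform. Only the restriction of $\eta$ to the span of the values of $F$ matters, so the maximum is attained with $n=2^d$.

**Theorem 8.** *Let $1\le r<2^k$ and $d=\lfloor\log_2r\rfloor$. Then*
$$\alpha_{\rm lin}(2^k-r,k)\ge\frac1{2^k\omega_d-1},$$
*and equality holds if $k\ge3r$.*

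*Proof.* A linear codebook can be written as $S_{x,i}=(-1)^{\gamma_i\cdot x}$ with $x,\gamma_i\in\mathbb F_2^k$. Its bias is zero unless the $\gamma_i$ are distinct and nonzero, which we assume. Let $Z$ be the set of the $r-1$ unused nonzero vectors.

Write $\hat\mu(\gamma)=\sum_x\mu(x)(-1)^{\gamma\cdot x}$. The substitution $\mu=(\mathbf 1-Su)/N$ turns (2) into
$$1+\frac1{\alpha(S)}=\max\big\{\|\hat\mu\|_1:\ \mu\text{ a probability measure on }\mathbb F_2^k,\ \hat\mu|_Z=0\big\}. \tag{8}$$
If $\mu$ is uniform on the graph of $F:\mathbb F_2^d\to\mathbb F_2^{k-d}$, then $\|\hat\mu\|_1=N\omega(F)$.

*Construction.* Choose $Z$ to contain the nonzero vectors of $\mathbb F_2^d\times\{0\}$. This gives a punctured MacDonald code [18]. Every feasible $\mu$ in (8) then has a uniform marginal on $\mathbb F_2^d$, so it is a mixture of uniform measures on graphs. By convexity, the right side of (8) is at most $N\omega_d$.

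*Converse.* Let $Z$ be arbitrary. We first find a $d$-dimensional subspace $U$ with $U^\perp\cap Z=\emptyset$. This is a case of the Bose–Burton theorem [19], and can be seen as follows.

Given a nonempty set of nonzero vectors, a uniform $x$ is orthogonal to half of them on average, while $x=0$ is orthogonal to all. So some $x$ is orthogonal to fewer than half. Retaining the vectors orthogonal to $x$ reduces a set of size at most $2^{j+1}-2$ to one of size at most $2^j-2$. Since $|Z|\le2^{d+1}-2$, at most $d$ such steps empty $Z$. Take $U$ to contain the chosen vectors.

If $k\ge3r$, then $\dim Z^\perp\ge k-r+1\ge2^d+d$. Thus $Z^\perp$ contains a subspace $U'$ of dimension $2^d$ with $U\cap U'=\{0\}$. Fix bases of $U$ and $U'$, and choose $F:U\to U'$ with $\omega(F)=\omega_d$. Let $\mu$ be uniform on $\{z+F(z):z\in U\}$.

For $\gamma\in Z$ we have $\hat\mu(\gamma)=\mathbb E_{z\in U}(-1)^{\gamma\cdot z}=0$, so $\mu$ is feasible. A linear change of coordinates preserves $\|\hat\mu\|_1$, so $\|\hat\mu\|_1=N\omega_d$. ∎

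**Lemma 9.** *We have $\omega_0=1$, $\omega_1=1/2$, $\omega_2=3/8$, and $\phi(2^d)\le\omega_d\le2^{-d/2}$ for all $d$. For even $d\ge2$, we also have $\omega_d\ge2^{-d/2}(1-2^{-d/2})$.*

*Proof.* The upper bound follows from Parseval's identity and Cauchy–Schwarz. If the values of $F$ are linearly independent, the signs $(-1)^{\eta\cdot F(z)}$ are independent, so $\omega(F)=\phi(2^d)$. For even $d$, take $F=B$ with $\ell=d$ and $R=d/2$, and use equality in (5).

For $d\le1$, every Boolean function is affine, so $\omega_d=2^{-d}$. For $d=2$, the average over $\xi$ is $1/4$ or $1/2$ according as $\eta\cdot F$ has even or odd weight. This parity is linear in $\eta$, so $\omega_2\le3/8=\phi(4)$. ∎

### C. Order-Optimal $(L,k)$-RAC

#### 1) Upper bounds

**Theorem 10.** *Let $1\le L<N$.*

*(a) If $r\le N/3$, then $\alpha^*(L,k)\le12\sqrt r/N$.*

*(b) For every $T\ge8$,*
$$\alpha^*(L,k)\le\Big(1-\frac2T-\frac1{\sqrt{6L}}\Big)^{-1}\sqrt{\frac{2\ln(T^3N/L)}L}.$$

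*Proof.* Let $\alpha=\alpha(S)>0$.

(a) Let $E$ be the column space of $S$, which has codimension $r$. For $v=Su\in E$, put $\|v\|=\|u\|_1$. Then $\|v\|_\infty\le\|v\|$, and $v\le\mathbf 1$ implies $\|v\|\le1/\alpha$.

Set $s=N/(3r)\ge1$. The polytope $\{y\in\mathbf 1+E:\ 0\le y\le s\}$ contains $\mathbf 1$, so it has a vertex $y$ with $\sum_jy_j\ge N$. At most $r$ coordinates of a vertex lie strictly between $0$ and $s$. Hence $y=s$ on a set $J$ of $2r$ coordinates.

Choose an $r$-dimensional subspace $V\subset E$ supported on $J$, and let $P=V\cap[-1,1]^N$. For $w\in P$, both vectors $\mathbf 1-y\pm sw$ lie in $E$ and are at most $\mathbf 1$. Therefore $s\|w\|\le1/\alpha$, and the unit ball $\mathcal B$ of $(V,\|\cdot\|)$ satisfies
$$\alpha sP\subset\mathcal B\subset P .$$

We now use two volume theorems. Vaaler [20] proved that every $r$-dimensional central section of $[-1,1]^N$ has volume at least $2^r$. Ball [21] proved that $\ell_1^r$ has the largest volume ratio among $r$-dimensional subspaces of $L_1$. Thus, if $a_1,\dots,a_r$ are the semiaxes of the ellipsoid of maximal volume in $\mathcal B$, then
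$$(2\alpha s)^r\le\operatorname{vol}\mathcal B\le\frac{2^rr^{r/2}}{r!}\prod_la_l .$$
This ellipsoid lies in $[-1,1]^J$, so $\sum_la_l^2\le2r$ and $\prod_la_l\le2^{r/2}$. Using $r!\ge(r/e)^r$, we obtain $\alpha s\le e\sqrt{2/r}$, which proves (a).

(b) We adapt the walk of Lovett and Meka [22]. Let $W_t$ be a standard Brownian motion in $\mathbb R^L$. Let $\tau_i$ be the exit time of its $i$th coordinate from $(-1,1)$, so that $\mathbb E\tau_i=1$ and $\mathbb E\tau_i^2=5/3$. Let $\tau$ be the smaller of $T$ and the first time $t$ with $\sum_i\min(t,\tau_i)=L$. Put
$$D_t=\operatorname{diag}(\mathbf 1_{t<\tau_i}),\qquad h=\sqrt{2L\ln(T^3N/L)} .$$

Starting from zero, run the processes
$$dy_t=D_t\,dW_t,\qquad dx_t=D_tP_t\,dW_t$$
until time $\tau$. A message $j$ is *frozen* once $\langle s_j,x_t\rangle$ reaches $h$. The matrix $P_t$ projects onto the orthogonal complement of $\{D_ts_j:j\text{ frozen}\}$. The coefficients change at finitely many stopping times, so the processes are well defined. Frozen inner products remain constant, and hence $\alpha\|x_\tau\|_1\le h_S(x_\tau)\le h$.

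Each martingale $\langle s_j,x_t\rangle$ has quadratic variation at most $L$ up to time $\tau$. It therefore reaches $h$ with probability at most $e^{-h^2/(2L)}$, and the expected number of frozen messages is at most $L/T^3$. The Itô isometry gives $\mathbb E\|x_\tau-y_\tau\|_2^2\le L/T^2$, so $\mathbb E\|x_\tau-y_\tau\|_1\le L/T$.

Since $y_\tau\in[-1,1]^L$,
$$\mathbb E\|y_\tau\|_1\ge\mathbb E\|y_\tau\|_2^2=\mathbb E\min\Big(L,\sum_i\min(T,\tau_i)\Big)\ge L-\sqrt{L/6}-\frac{5L}{12T}.$$
Here we used $\mathbb E(L-\sum_i\tau_i)_+\le\frac12\sqrt{2L/3}$ and $(\tau_i-T)_+\le\tau_i^2/(4T)$. Thus $\mathbb E\|x_\tau\|_1\ge L(1-2/T-1/\sqrt{6L})$, which proves (b). ∎

#### 2) Constructing linear $(L,k)$-RACs

Adding a random vector to a linear code doubles its size, so only a few such vectors can be afforded. The next lemma shows that few are needed. It is an averaging argument in the spirit of [23], with nets adapted to the decay of the coordinates.

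**Lemma 11.** *For $\kappa,\varepsilon\in(0,1)$, there is $K=K(\kappa,\varepsilon)$ with the following property. Let $f$ be a seminorm on $\mathbb R^D$ with $f(u)\le\|u\|_2$. Suppose that, for some $\beta\ge0$ and all $u$,*
$$\bar f(u):=\mathbb Ef(\sigma u)\ge\max\big\{\kappa\|u\|_2,\ \beta\|u\|_1/\sqrt D\big\}.$$
*Then for each $A\ge2$ there are $m\le K\ln A$ sign vectors $\sigma^1,\dots,\sigma^m$ such that, for all $u$,*
$$f_m(u):=\frac1m\sum_lf(\sigma^lu)\ge(1-\varepsilon)\beta\frac{\|u\|_1}{\sqrt D}-\frac{\|u\|_2}A. \tag{9}$$

*Proof.* Taking $u=\mathbf 1$ shows that $\beta\le1$. Fix $0<\delta\le\varepsilon\kappa/26$ with $1/\delta$ an integer.

*Normalization.* For $u\ne0$, let $u_1^*\ge\dots\ge u_D^*$ be the absolute values of its entries. Let $j$ maximize $j^{3/4}u_j^*$, and scale $u$ so that $u_j^*=j^{-1/2}$. Then $u_i^*\le j^{1/4}i^{-3/4}$ for all $i$. In particular,
$$\|u\|_2\ge1,\qquad\|u\|_1/\sqrt D\le4(j/D)^{1/4}.$$
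If $\|u\|_2>4A$ or $j<D/(4A)^4$, the right side of (9) is nonpositive, and there is nothing to prove. Let $\mathcal U_j$ be the set of the remaining normalized vectors with index $j$.

For $u\in\mathcal U_j$, obtain $u'$ by setting its $\lfloor\delta^4j\rfloor$ largest entries to zero. The bounds on $u_i^*$ give
$$\|u-u'\|_1\le4\delta\sqrt D,\qquad\|u'\|_\infty\le\delta^{-3}j^{-1/2},\qquad\|u'\|_2\ge\tfrac12. \tag{10}$$

*Nets.* Put $j'=\min(D,j/\delta^4)$. We have $\sum_{i>j'}(u_i^*)^2\le2\delta^2$ on $\mathcal U_j$. The $j'$-sparse vectors of norm at most $4A$ can be covered by at most $(eD/j')^{j'}(1+16A/\delta)^{j'}$ Euclidean balls of radius $\delta/2$. The concentric balls of radius $2\delta$ then cover $\mathcal U_j$. For nonempty $\mathcal U_j$ we have $D/j'\le(4A)^4$. Hence there is a $4\delta$-net $\mathcal N_j\subset\mathcal U_j$ of size at most $A^{K_1j}$, where $K_1$ depends only on $\delta$.

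*Concentration.* Choose the $\sigma^l$ independently and uniformly. Fix $w\in\mathcal N_j$, and condition on the signs at the entries removed in $w'$. Since $f$ is even and convex, $\mathbb Ef(v+\sigma w')\ge\bar f(w')$ for every fixed $v$. So the conditional mean of $f_m(w)$ is at least $\bar f(w')$.

As a function of the remaining signs, $f_m(w)$ is convex and has Euclidean Lipschitz constant at most $\delta^{-3}(jm)^{-1/2}$. Talagrand's inequality [24] states that a convex $\Lambda$-Lipschitz function of independent signs deviates from its mean by at least $t$ with probability at most $Ce^{-ct^2/\Lambda^2}$, where $c,C>0$ are absolute. Thus
$$\Pr\big[f_m(w)<\bar f(w')-\delta\big]\le Ce^{-c\delta^8jm}.$$
For $m=\lfloor K\ln A\rfloor$ with $K$ large enough, $\sum_{j\ge1}A^{K_1j}Ce^{-c\delta^8jm}<1$. Fix signs for which none of these events occurs.

*Conclusion.* Let $u\in\mathcal U_j$, and choose $w\in\mathcal N_j$ with $\|u-w\|_2\le4\delta$. Then $f_m(u)\ge\bar f(w')-5\delta$. By (10),
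$$\bar f(w')\ge\max\big\{\kappa/2,\ \beta\|u\|_1/\sqrt D-8\delta\big\}.$$
Weighting these two bounds by $\varepsilon$ and $1-\varepsilon$ gives
$$f_m(u)\ge(1-\varepsilon)\beta\|u\|_1/\sqrt D+\varepsilon\kappa/2-13\delta .$$
This implies (9). ∎

Call a linear code $C_0\subset\{\pm1\}^n$ *admissible* if it contains $-\mathbf 1$ and no two of its coordinates agree on all codewords. Its coordinates are then orthonormal characters of $C_0$, so
$$\|w\|_2\le h_{C_0}(w)=\max_{c\in C_0}|\langle c,w\rangle|\le\sqrt n\,\|w\|_2. \tag{11}$$
Writing $u=(u_1,\dots,u_M)$ with $u_z\in\mathbb R^n$, define
$$a(C_0,M):=\min_{\|u\|_1=1}\mathbb E\,h_{C_0}\Big(\sum_{z}\sigma_zu_z\Big), \tag{12}$$
where the $\sigma_z$ are independent and uniform in $\{\pm1\}^n$. The next theorem converts this average over inputs into a worst-case guarantee while preserving linearity.

**Theorem 12.** *Let $C_0$ be admissible, of length $n$ and dimension $k_0$, and let $0<\varepsilon<1/2$. There is $K'=K'(n,\varepsilon)$ such that, for all integers $q,M\ge1$, some linear code of length $qnM$ has dimension at most*
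$$qk_0+\log_2M+K'\ln(2q)$$
*and worst-case bias at least $(1-2\varepsilon)\,a(C_0,M)$.*

*Proof.* Write $a=a(C_0,M)$. Let $\chi_1,\dots,\chi_M$ be distinct characters of $\mathbb F_2^\ell$, where $\ell=\lceil\log_2M\rceil$. On $\mathbb R^{nM}$, define
$$f(u)=n^{-1/2}\,\mathbb E_x\,h_{C_0}\Big(\sum_z\chi_z(x)u_z\Big).$$
By (11) and Parseval's identity, $f(u)\le\|u\|_2$. By (11), Jensen's inequality, and Khintchine's inequality in each coordinate, $\bar f(u)\ge\|u\|_2/\sqrt{3n}$. By (12), $\bar f(u)\ge a\|u\|_1/\sqrt n$. Apply Lemma 11 with
$$D=nM,\qquad\kappa=1/\sqrt{3n},\qquad\beta=a\sqrt M,\qquad A=\sqrt{nq}/\varepsilon .$$

The code $S$ has a block of $n$ coordinates for each $(b,z)\in[q]\times[M]$. Its words are
$$\big(\chi_z(x)\,\zeta_z\,c_b\big)_{b,z}.$$
Here $x\in\mathbb F_2^\ell$ and $c_1,\dots,c_q\in C_0$ are arbitrary, and $\zeta$ ranges over the group generated by $\sigma^1,\dots,\sigma^m$. This code is linear and admissible. Its dimension is at most $qk_0+\ell+m$, which has the required form.

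Let $u=(u^1,\dots,u^q)$ with $u^b\in\mathbb R^{nM}$. Maximize over the $c_b$, and then average over $x$ and over $\zeta=\sigma^1,\dots,\sigma^m$. By (9) and Cauchy–Schwarz,
$$h_S(u)\ge\sqrt n\sum_bf_m(u^b)\ge(1-\varepsilon)a\|u\|_1-\varepsilon\|u\|_2 .$$
Since $S$ is admissible, $\|u\|_2\le h_S(u)$. Hence $\alpha(S)\ge a(1-\varepsilon)/(1+\varepsilon)\ge(1-2\varepsilon)a$. ∎

**Theorem 13.** *There are absolute constants $c,C>0$ such that, for all $k\le L<2^k$,*
$$c\sqrt{\frac{\ln(2^k/L)}L}\le\alpha_{\rm lin}(L,k)\le\alpha^*(L,k)\le C\sqrt{\frac{\ln(2^k/L)}L}.$$

*Proof.* We use $r/N\le\ln(N/L)\le r/L$. If $r\le N/3$, the upper bound follows from Theorem 10(a). Otherwise $N/L>3/2$, and it follows from Theorem 10(b) with $T=8$.

For the lower bound, let $\Delta=\log_2(N/L)$. Suppose first that $\Delta$ exceeds a large absolute constant $\Delta_0$. Apply Theorem 12 with
$$C_0=\{\pm1\},\qquad\varepsilon=1/4,\qquad q=\lfloor\Delta/2\rfloor,\qquad M=\lceil L/q\rceil .$$
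The length is at least $L$, and the dimension is at most $\Delta/2+\log_2L+K'\ln\Delta\le k$. Since $q\le k\le L$, Khintchine's inequality gives $a(C_0,M)\ge(3M)^{-1/2}\ge\sqrt{q/(6L)}$. Deleting the surplus coordinates proves the claim in this case.

If $\Delta\le\Delta_0$, then Theorem 8 and Lemma 9 give
$$\alpha_{\rm lin}\ge\frac{\sqrt{r/2}}N\ge2^{-\Delta_0}\sqrt{\frac{\ln(N/L)}{2L}} .\qquad∎$$

### D. Nonlinearity of Optimal RACs

Let $G(L,k)=\alpha^*(L,k)/\alpha_{\rm lin}(L,k)$. By Theorem 13, this gain is bounded by an absolute constant. We now examine it near the existence threshold and far from it.

**Corollary 14.** *Fix $r\ge2$, and let $d=\lfloor\log_2r\rfloor$. Then*
$$\frac{\omega_d}{\phi(r)}\le\liminf_{k\to\infty}G(2^k-r,k)\le\limsup_{k\to\infty}G(2^k-r,k)\le\frac{\omega_d}{\psi(r)}<\sqrt\pi .$$
*For even $r$ the limit exists, and the supremum of these limits is $\sqrt\pi$. If neither $r$ nor $r-1$ is a power of two, the lower bound exceeds one. In that case, explicit binary codes outperform every linear code for all large $k$.*

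*Proof.* The non-strict inequalities follow from Corollary 7 and Theorem 8. By Lemma 9 and (3),
$$\omega_d/\psi(r)<2^{-d/2}\sqrt{\pi(r+1)/2}\le\sqrt\pi .$$
For even $r$ we have $\phi(r)=\psi(r)$. If $r=2^{d+1}-2$ with $d$ even, then
$$\omega_d/\psi(r)\ge(1-2^{-d/2})\sqrt{\pi(1-2^{-d})},$$
which tends to $\sqrt\pi$ as $d\to\infty$. Finally, if $r\ge2^d+2$, then $\phi(r)<\phi(2^d)\le\omega_d$. The binary codes in question are those of Theorem 6. ∎

The gain disappears once $2^k/L$ is large. The fixed-rate case of the next theorem is close to known results on linear hashing [11]. Its main content is the case of vanishing rate.

**Theorem 15.** *Along any sequence with $k\le L$ and $2^k/L\to\infty$, we have $G(L,k)\to1$. If also $k=o(L)$, then both $\alpha^*$ and $\alpha_{\rm lin}$ equal $(1+o(1))\sqrt{2\ln(2^k/L)/L}$.*

*Proof.* The hypotheses imply $L\to\infty$. By passing to subsequences, we may assume that $k/L\to\rho\in[0,1]$.

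*Case $\rho=0$.* The upper bound is Theorem 10(b) with $T=\ln(N/L)$.

For the lower bound, fix $t$ and $\varepsilon$. Let $C_0$ be the first-order Reed–Muller code of length $n=2^t$ and dimension $t+1$. It consists of the rows of a Hadamard matrix and their negatives, and it is admissible.

The expectation in (12) is convex in $u$. It is invariant under sign changes and under a transitive group of coordinate permutations. Its minimum is therefore attained at the constant vector. The central limit theorem, with second moments bounded, now gives
$$a(C_0,M)\sim\frac{\gamma_n}{\sqrt{nM}}\qquad(M\to\infty).$$
Here $\gamma_n$ is the expected largest absolute value of $n$ independent standard Gaussian variables.

With $\Delta=\log_2(N/L)$, take $q=\lfloor(1-\varepsilon)\Delta/(t+1)\rfloor$ and $M=\lceil L/(qn)\rceil$. Both tend to infinity, since $\Delta\to\infty$ and $\Delta\le k=o(L)$. The dimension in Theorem 12 is at most $(1-\varepsilon)\Delta+\log_2L+K'\ln(2\Delta)$, which is eventually at most $k$. Hence
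$$\alpha_{\rm lin}\ge(1-2\varepsilon-o(1))\,\gamma_n\sqrt{\frac{(1-\varepsilon)\Delta}{(t+1)L}} .$$
Let $\varepsilon\to0$ and $t\to\infty$, and use $\gamma_n^2/(t+1)\to2\ln2$.

*Case $\rho>0$.* Put $I(a)=1-\mathcal H_2((1+a)/2)$. By (1), it suffices to show that $\liminf\alpha_{\rm lin}\ge a$ whenever $a>0$ and $I(a)<\rho$. Choose $\rho'$ with $I(a)<\rho'<\rho$, and let $0<\varepsilon<1/2$. Let $e\in\{\pm1\}^n$ have independent entries of mean $a$.

The leftover hash lemma [25] states that a source of min-entropy at least $n'+2\log_2(1/\eta)$ is sent by some binary linear map to within total variation $\eta$ of $n'$ uniform bits. Apply it to $e$ conditioned on being typical. For large $n$, we obtain a linear map to $\lceil(1-\rho')n\rceil$ bits under which $e$ is $\varepsilon$-close to uniform. This map is onto because $\varepsilon<1/2$, so its kernel $C$ has dimension at most $\rho'n$.

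For an independent uniform $c\in C$, the vector $ce$ is $\varepsilon$-close to uniform. Moreover, $h_C(ceu)\ge\langle e,u\rangle$. Therefore
$$\mathbb E\,h_C(\sigma u)\ge(a-2\varepsilon)\|u\|_1$$
for $u\ge0$, and by symmetry for all $u$.

Adding at most $\lceil\log_2n\rceil+1$ generators turns $C$ into an admissible code $C_0$, and $a(C_0,1)\ge a-2\varepsilon$. Fix $n$ so large that the rate of $C_0$ is below $\rho$. Theorem 12 with $M=1$ and $q=\lceil L/n\rceil$ gives a code whose dimension is eventually at most $k$. Its bias is at least $(1-2\varepsilon)(a-2\varepsilon)$. Let $\varepsilon\to0$. ∎

**Remark 16.** The quantum code of [1, Theorem 19] uses only $L+1$ basis states, so it has bias $1/\sqrt L$ for every $L<2^k$. By Theorem 13, for $k\le L<2^k$ the ratio of its bias to the classical optimum is $\Theta\big((\ln(2^k/L))^{-1/2}\big)$. Its advantage thus tends to infinity exactly when $L/2^k\to1$.

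## IV. Numerical Examples

Table II evaluates Corollary 7 and Theorem 8 for small $r$. Linear codes are asymptotically optimal for $r=2$ and $r=4$. For the family $(2^k-6,k)$, the gain from nonlinearity tends to exactly $6/5$.

**TABLE II.** Limits of $L\alpha$ for $L=2^k-r$ as $k\to\infty$. Each interval contains all limit points. The column $r=1$ is from [1].

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Linear codes | $1$ | $2$ | $2$ | $\frac83$ | $\frac83$ | $\frac83$ | $\frac83$ |
| All RACs | $1$ | $2$ | $[2,\frac{3\pi}4]$ | $\frac83$ | $[\frac83,\frac{15\pi}{16}]$ | $\frac{16}5$ | $[\frac{16}5,\frac{35\pi}{32}]$ |

The lower bound of Theorem 8 also matches several values computed in [1], even where $k<3r$. For $k=3$ and $L=4,5,6,7$, it gives the success probabilities $3/4$, $2/3$, $2/3$, and $4/7$, which were found there by integer programming. For $(11,4)$, it gives the bias $1/(16\cdot\frac38-1)=1/5$, which is the reported linear optimum.

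## V. Conclusion

We extended the simplex-code optimum of [1] to an exact asymptotic value for every family $(2^k-r,k)$ with $r$ fixed and even. Comparison with the linear optimum shows that nonlinear codes are needed in infinitely many of these families, with limiting gains that approach $\sqrt\pi$. In the other direction, the gain in bias is bounded by an absolute constant for all $k\le L<2^k$, and it disappears when $2^k/L\to\infty$.

Three problems remain. For fixed odd $r\ge3$, the two constants in (6) do not coincide. We have not determined the leading constant when $2^k/L$ is bounded and $r$ lies outside the range of Corollary 7, so we do not know whether $\sqrt\pi$ bounds the gain for all parameters. Finally, the linear codes of Theorem 12 are obtained probabilistically, and we give no efficient encoder for them.
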